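# Truthful Wagering with Vanishing Side-Bet Profit in Thick Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Wagering mechanisms elicit predictions by redistributing the money that agents put at stake. An individually rational, incentive compatible and budget-balanced mechanism cannot be Pareto optimal in terms of the agents' expected payoffs, even if it is randomized. We ask how much must be lost, for risk-neutral agents with immutable beliefs and exogenous wagers. Our measure is the largest riskless profit that can still be extracted through side bets.

Fix the number of outcomes and take the largest wager as the unit of money. Let $W$ be the total wager, and let $P$ be the money placed on the least-backed outcome in the parimutuel consensus. We construct an individually rational, strictly incentive compatible and exactly budget-balanced mechanism whose loss is $O(\log^2(2W)/(P+\log (2W)))$ at every profile of beliefs and wagers. With $N$ equal wagers and beliefs bounded away from zero, the loss of the *entire market* is therefore $O(\log^2N/N)$ of *one* wager. We prove a lower bound of $\Omega(1/N)$ for this setting. With unrestricted beliefs and at least three outcomes, we prove a lower bound of $\Omega(1)$, against our upper bound of $O(\log N)$.

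## 1 Introduction

In a wagering mechanism, each agent reports a prediction of an event and deposits a wager. Once the outcome is known, the deposits are redistributed, so the principal obtains the predictions at no cost. The weighted score wagering mechanisms (WSWM) of Lambert et al. (2008) are individually rational, strictly incentive compatible and budget-balanced. They move little money, however, and agents who disagree would like to keep betting afterwards. Freeman, Pennock and Vaughan (2017) proved that some inefficiency is unavoidable: Pareto optimality is incompatible with individual rationality, weak incentive compatibility and weak budget balance.

Chen, Liu and Wang (2018) responded with randomized mechanisms in which an agent may lose his whole wager, so that he has no collateral left for a side bet. Their lottery weighted score mechanism (LWS) and their surrogate mechanism (SWME) have the same expected payoffs as WSWM. Risk-neutral agents are therefore no better off, and a constant fraction of the pot can still be lost in unrealized gains from trade. This leaves the underlying question open: *how close to Pareto optimality can a truthful wagering mechanism come?*

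We measure inefficiency by the *side-bet loss*. This is the largest amount that can be removed from the pot in every outcome while keeping every agent as well off. We take the largest wager as the unit of money, write $W$ for the total wager, and set $\ell=\log_2(2W)$. The *thickness* $P$ of a profile is the money on the least-backed outcome in the parimutuel consensus.

We first construct the *random-odds wagering mechanism* (ROWM). For any number $M$ of outcomes and any positive wagers, it is individually rational, strictly incentive compatible, exactly budget-balanced, anonymous and neutral. At every profile its loss is

$$O\!\left(\frac{M^{15}\,\ell^2}{P+\ell}\right)$$

(Theorem 1). The mechanism uses no prior and is not told $P$. If $M$ is fixed and every outcome attracts a constant share of the pot, the total loss tends to zero as the market grows. As a fraction of the pot it is $O(\ell^2/W^2)$. The best earlier guarantee we know of in this setting is a fraction $O(1/W)$. It is for equal wagers, and it gives up individual rationality and exact budget balance (Cole, Gkatzelis and Goel, 2013).

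We then prove two lower bounds for $N$ equal wagers (Theorem 2). They apply to all individually rational, weakly incentive compatible and weakly budget-balanced mechanisms, randomized or not.

- The worst-case loss is $\Omega(1/N)$, even if every belief gives every outcome probability at least $1/(2M)$.
- If $M\ge3$ and beliefs are unrestricted, the worst-case loss is $\Omega(1)$.

For fixed $M$, ROWM is thus optimal in these two settings up to factors $O(\log^2N)$ and $O(\log N)$, respectively.

The results are asymptotic and the constants are large. We claim neither sybilproofness nor a polynomial running time.

Section 2 discusses earlier work, and Section 3 gives preliminaries. Section 4 defines the desirable properties and the loss. Section 5 presents a family of pairwise mechanisms, and Section 6 constructs ROWM within it. Section 7 gives extensions, Section 8 proves the lower bounds, and Section 9 concludes.

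## 2 Related works

WSWM extends the competitive scoring rules of Kilgour and Gerchak (2004). The double clinching auction of Freeman, Pennock and Vaughan (2017) is a truthful mechanism for binary events that comes close to Pareto optimality in experiments. The parimutuel consensus mechanism (PCM) of Eisenberg and Gale (1959) is Pareto optimal but manipulable (Freeman and Pennock, 2018).

Wagering is equivalent to dividing divisible goods without money (Freeman, Witkowski, Vaughan and Pennock, 2024). In that setting, Cole, Gkatzelis and Goel (2013) give two truthful mechanisms, both of which discard resources. Partial Allocation guarantees each agent a $1/e$ fraction of his PCM utility. For equal wagers, Strong Demand Matching (SDM) guarantees at least a $P/(P+1)$ fraction, which bounds the loss by $W/(P+1)$.

Strategy-proof exchange in large markets has been studied by Barberà and Jackson (1995), Córdoba and Hammond (1998) and Kovalenkov (2002). Our starting point, offering each agent prices computed from the other agents' reports, comes from this literature. For quasilinear markets, see McAfee (1992), Segal-Halevi, Hassidim and Aumann (2018), and Andreyanov and Sadzik (2021). Relative losses of order $1/N^2$ are familiar for double auctions, in expectation over values drawn from smooth distributions (Rustichini, Satterthwaite and Williams, 1994). Our bound holds at every thick profile.

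We also borrow several techniques.

- Building a scoring rule from randomly priced offers goes back to Savage (1971).
- Our distribution of prices has the form of the exponential mechanism (McSherry and Talwar, 2007).
- Balancing a budget by leaving agents out is used by Bailey (1997), Faltings (2004) and Cavallo (2006). Guo and Conitzer (2009) and Moulin (2009) develop higher-order rebates.
- Our correction step resembles iterated bias reduction in statistics (Hall and Martin, 1988). We analyze it by Cauchy estimates on shrinking domains, as in averaging theory (Neishtadt, 1984).

## 3 Preliminaries

There is a set $\mathcal N$ of $N\ge2$ agents and an event with a set $\mathcal X$ of $M\ge2$ outcomes. Agent $i$ is risk neutral, has an immutable belief $p_i$ in the probability simplex, and reports $\hat p_i$. His wager $w_i>0$ is exogenous. Throughout,

$$\max_i w_i=1,\qquad W=\sum_iw_i,\qquad \ell=\log_2(2W).$$

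We write $e_x$ for a unit vector and $\mathbf 1$ for the all-ones vector in $\mathbb R^M$.

A wagering mechanism maps reports, wagers and the outcome to net payoffs, possibly at random. No agent may lose more than his wager. Let $\Pi_i\in\mathbb R^M$ list agent $i$'s net payoff in each outcome, averaged over the mechanism's randomness. His *payoff vector* is $y_i=w_i\mathbf 1+\Pi_i\ge0$, and his utility is $p_i\cdot y_i$.

### 3.1 Strictly proper scoring rules and weighted scores

A scoring rule $s$ assigns a vector $s(p)\in\mathbb R^M$ to each report. It is *strictly proper* if $p\cdot s(p)>p\cdot s(\hat p)$ whenever $\hat p\ne p$. For such a rule with values in $[0,1]^M$, WSWM can be written as

$$\Pi_i=\sum_{j\ne i}\frac{w_iw_j}{W}\bigl(s(\hat p_i)-s(\hat p_j)\bigr).$$

### 3.2 The parimutuel consensus

In a *parimutuel consensus*, each agent $j$ divides his wager into bets $b_{jx}\ge0$. These form *pools* $P_x=\sum_jb_{jx}$, and each agent bets only on outcomes that maximize $p_{jx}/P_x$. A pool is empty exactly when every agent gives its outcome probability zero. A consensus exists and its pools are unique (Eisenberg and Gale, 1959). PCM gives agent $j$ utility $w_jW\max_xp_{jx}/P_x$, where the maximum is over nonempty pools. The *thickness* of the profile is $P=\min_xP_x$.

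In the analysis we add one *phantom* bettor for each outcome $x$, with belief $e_x$ and wager $b>0$. Let $P^b_x$ be the resulting pools.

**Lemma 1.** *For every $x$, $\max(b,P_x)\le P_x^b\le P_x+Mb$. If $p_{jx}\ge\delta>0$ for all agents $j$ and outcomes $x$, then $P\ge\delta W/M$.*

*Proof.* Phantom $x$ bets on $x$, so $P^b_x\ge b$. Suppose some pool falls when the phantoms are added. Among the outcomes with $P_x>0$, let $U$ be the set minimizing $P_x^b/P_x$. Every agent who bet on $U$ before now bets only on $U$. Hence the money on $U$ does not fall, a contradiction. So no pool falls, and since the total rises by $Mb$, no pool rises by more.

For the last claim, take $x'$ with $P_{x'}\ge W/M$ and an agent $j$ who bets on it. Then $1/P_{x'}\ge p_{jx'}/P_{x'}\ge\delta/P_x$ for every $x$. ∎

## 4 Desirable properties and side-bet loss

We use the following standard properties.

- **Individual rationality (IR):** a truthful agent has $p_i\cdot\Pi_i\ge0$, whatever the others report.
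- **Weak or strict incentive compatibility (WIC, SIC):** truthful reporting maximizes, or uniquely maximizes, $p_i\cdot\Pi_i$, whatever the others report.
- **Weak or exact ex-post budget balance (WEBB, EBB):** the realized net payoffs always sum to at most zero, or to exactly zero.
- **Anonymity and neutrality:** relabeling the agents or the outcomes relabels the payoffs accordingly.

We quantify Pareto optimality by a version of Debreu's (1951) coefficient of resource utilization.

**Definition 1.** The *side-bet loss* of payoff vectors $(y_i)$ at beliefs $(p_i)$ is

$$L=\max\Bigl\{c:\ \exists\, y_i'\ge0\text{ with }p_i\cdot y_i'\ge p_i\cdot y_i\text{ for all }i\text{ and }\sum_iy_i'\le(W-c)\mathbf 1\Bigr\}.$$

The loss of a mechanism at a profile is evaluated at truthful reports.

Thus $L$ bounds the riskless profit of a broker who knows all beliefs and offers acceptable side bets within the agents' wagers. Money kept by the principal counts toward the loss. The loss is a total over the market and is not divided by $N$.

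Pareto optimal payoff vectors have $L=0$. The converse holds when beliefs have full support. Indeed, a Pareto improvement frees money in some outcome, and part of that money compensates everyone for a small proportional cut in all payoffs.

**Example 1.** Consider a binary event. Suppose a group that assigns probability $u$ to outcome 1 holds a total payoff $B$ in outcome 0. Suppose another group, with probability $v<u$, holds a total payoff $A$ in outcome 1. Let $\mu=\min(A,B)$.

The first group is indifferent to giving up $u\mu$ in outcome 0 for $(1-u)\mu$ in outcome 1. The second is indifferent to giving up $(1-v)\mu$ in outcome 1 for $v\mu$ in outcome 0. These trades free $(u-v)\mu$ in each outcome, so

$$L\ge(u-v)\min(A,B).\tag{1}$$

Now take two equal groups with unit wagers and beliefs $3/4$ and $1/4$. WSWM with the Brier score has net payoffs $\pm1/4$, so $L\ge3N/16$. The same holds for LWS and SWME.

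**Table 1.** Worst-case loss for $N$ unit wagers, fixed $M$, and all probabilities at least $1/(2M)$.

| Mechanism | IR | Incentive compatibility | Budget balance | Side-bet loss |
|---|---|---|---|---|
| WSWM, LWS, SWME (binary, Brier) | Yes | Strict | Exact | $\Theta(N)$ |
| PCM | Yes | No | Exact | $0$ |
| SDM | No | Weak | Weak | $O(1)$ |
| **ROWM (Theorem 1)** | Yes | Strict | Exact | $O(\log^2N/N)$ |
| **Every mechanism (Theorem 2)** | Yes | Weak | Weak | $\Omega(1/N)$ |

## 5 Pairwise score wagering mechanisms

WSWM uses one scoring rule for all pairs of agents. We give each pair its own rule, chosen from the reports of the other agents. Put $W'=W+1/W$.

> **Mechanism 1: Pairwise score wagering**
>
> 1. For each pair $\{i,j\}$, choose a nonnegative strictly proper scoring rule $s^{ij}=s^{ji}$ without using $\hat p_i$ or $\hat p_j$.
> 2. Pay agent $i$ the net payoff $\displaystyle \Pi_i=\sum_{j\ne i}\frac{w_iw_j}{W'}\bigl(s^{ij}(\hat p_i)-s^{ij}(\hat p_j)\bigr)$.

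**Lemma 2.** *Mechanism 1 is IR, SIC and EBB. Its payoff vectors are*

$$y_i=\frac{w_i}{W'}\Bigl(z_i+\sum_{j\ne i}w_js^{ij}(\hat p_i)\Bigr),\qquad z_i=W'\mathbf 1-\sum_{j\ne i}w_js^{ij}(\hat p_j).\tag{2}$$

*In particular, no agent loses more than his wager if all $z_i\ge0$.*

*Proof.* The two transfers within each pair cancel, which gives EBB. Agent $i$'s report enters $\Pi_i$ only as the argument of strictly proper rules with positive weights, which gives SIC. Properness also gives $p_i\cdot(s^{ij}(p_i)-s^{ij}(\hat p_j))\ge0$, which gives IR. Equation (2) is a rearrangement. ∎

Equation (2) shows what efficiency requires. The vector $s^{ij}(p)$ should be close to what one unit of money buys at the consensus odds, and each $z_i$ should be nonnegative and almost zero.

The second requirement is the difficult one. Leaving out one agent can move the odds by order $1/W$. Summed over the market, these errors amount to a constant number of wagers, whereas we want a total error of about $1/W$.

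## 6 The random-odds wagering mechanism

We first define the scoring rules. We then analyze the odds on which they are based, and finally prove the properties of the mechanism.

### 6.1 The mechanism

The following parameters depend only on $M$ and $W$. They have not been optimized.

$$\alpha=12M,\quad T=\lceil2\log_2W\rceil,\quad h=40000M^3,\quad R=(T+2)h,\quad \eta=\frac1{100\alpha M},\quad \lambda_0=\frac{\eta}{20000R}.$$

Note that $\ell\le1/\lambda_0=O(M^5\ell)$.

**Step 1. Scoring rules from random odds.** Let $q\in(0,\infty)^M$, where $q_x$ is the price of one unit of payoff in outcome $x$. Define

$$\beta(p,q)=\max_x\frac{p_x}{q_x},\qquad d(p,q)=\frac{e_x}{q_x}\ \text{ for a maximizing }x.$$

So $d(p,q)$ is the best purchase with one unit of money, and $\beta(p,q)$ is its expected value. Ties occur only on a null set of $q$. The function $\log\beta(p,\cdot)$ is convex, and its gradient is $-d(p,\cdot)$ almost everywhere.

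Given a *sharpness* $\lambda$, *masses* $m=(m_j)_{j\in\mathcal N}$ and a *supply* $S=(S_x)_{x\in\mathcal X}$, set

$$F(q)=\prod_xq_x^{\alpha}\cdot\exp\Bigl(-\lambda\Bigl[S\cdot q+\sum_{j\in\mathcal N}m_j\log\beta(\hat p_j,q)\Bigr]\Bigr),\qquad s(p\mid\lambda,m,S)=\frac{\int d(p,q)F(q)\,dq}{\int F(q)\,dq}.\tag{3}$$

For real parameters at which the integrals converge, and with the reports inside $F$ held fixed, this is a nonnegative strictly proper scoring rule. To see this, note that $d(p,q)$ is optimal for belief $p$ at every $q$. If $\hat p\ne p$, choose $x,x'$ with $p_x>\hat p_x$ and $p_{x'}<\hat p_{x'}$. Let $q_x/q_{x'}$ lie strictly between $\hat p_x/\hat p_{x'}$ and $p_x/p_{x'}$, and let all other prices be large. On this open set of prices, $d(\hat p,q)$ is strictly worse for $p$.

**Step 2. Selecting the sharpness.** A thicker market permits more concentrated odds. We estimate the reciprocal of the thickness, and choose the sharpness, by

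$$\theta(m)=\frac1W\sum_xs_x(e_x\mid\lambda_0,m,W\mathbf 1),\qquad \lambda(m)=\frac{\lambda_0^2}{8\alpha M\,\theta(m)}.\tag{4}$$

**Step 3. Removing the leave-one-out bias.** Let $m^{-j}$ be $m$ with $w_j$ subtracted from coordinate $j$. Starting from $S_0(m)=W\mathbf 1$, define

$$G_j^k(m)=s\bigl(\hat p_j\mid\lambda(m),m,S_k(m)\bigr),\qquad S_{k+1}(m)=W\mathbf 1+\sum_{j\in\mathcal N}m_j\bigl(G_j^k(m)-G_j^k(m^{-j})\bigr).\tag{5}$$

Each round adjusts the supply by the error that arises when every agent is left out of his own odds. The recursion may subtract the same wager twice, so masses can be negative. Lemmas 5–7 show that all the integrals used converge.

> **Mechanism 2: ROWM**
>
> 1. For each pair $\{i,j\}$, let $w^{-ij}$ be the wager vector with coordinates $i$ and $j$ set to zero.
> 2. Set $s^{ij}=s\bigl(\,\cdot\mid\lambda(w^{-ij}),\,w^{-ij},\,S_T(w^{-ij})\bigr)$.
> 3. Run Mechanism 1 with these scoring rules.

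If $m_i=0$, then $F$ and $\lambda(m)$ do not involve $\hat p_i$. By induction, neither does $S_k(m)$: the term $j=i$ in (5) vanishes, and every other term keeps coordinate $i$ at zero. Hence $s^{ij}$ uses neither $\hat p_i$ nor $\hat p_j$, as Mechanism 1 requires.

### 6.2 The distribution of odds

Fix a report profile, written $(p_j)$ from now on, and a real number $\lambda>0$. The objects in this subsection are used only in the analysis, so they may depend on all the reports.

Add phantoms with wager $b=\alpha/\lambda$, and let $\mathcal J$ be the set of agents and phantoms. Take a consensus $(b_{jx})$ of this market and define

$$q_x^*=\frac{P_x^b}{W},\qquad d^*_{jx}=\frac{b_{jx}}{w_jq_x^*},\qquad r_x=\frac{q_x}{q_x^*},\qquad Q=\min_xP_x^b,\qquad\sigma=\sqrt{\frac{3M}{\lambda Q}}.$$

Then $\sum_{j\in\mathcal J}w_jd_j^*=W\mathbf 1$. Since $\lambda Q\ge\alpha$, we have $\sigma\le1/2$. Abbreviate $\beta_j=\beta(p_j,q)$, $\beta_j^*=\beta(p_j,q^*)$ and $d_j=d(p_j,q)$, and put

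$$\psi_j(q)=\lambda w_j\Bigl[\log\frac{\beta_j}{\beta_j^*}+d_j^*\cdot(q-q^*)\Bigr],\qquad V=\sum_{j\in\mathcal J}\psi_j,\qquad\omega=1+\frac VM.$$

Each $\psi_j$ is convex, vanishes at $q^*$, and has gradient $-\lambda w_j(d_j-d_j^*)$ almost everywhere. If $b_{jx}>0$, then $\beta_j/\beta_j^*\ge1/r_x$. Therefore

$$\psi_j\ge\lambda\sum_xb_{jx}(r_x-1-\log r_x)\ge0,\qquad V\ge\lambda Q\sum_x(r_x-1-\log r_x).\tag{6}$$

In particular, $e^{-V/2}\le\prod_x(r_xe^{1-r_x})^{\alpha/2}$. This bound gives the convergence of all integrals below, and it makes the boundary terms vanish when we integrate by parts.

At the parameters $(\lambda,w,W\mathbf 1)$, the function $F$ is proportional to $e^{-V}$. Write $\mathbb E$ for expectation under this density.

The odds can be far more concentrated in some directions than in others, for example when many agents hold the same belief. We therefore measure vectors $c\in\mathbb C^M$ in a norm adapted to the profile:

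$$\|c\|=\lambda\max_{q\in K_M}|c\cdot(q-q^*)|,\qquad\text{where }K_t=\{q:V(q)\le t\}.$$

For $t>0$, the set $K_t$ is compact and convex with nonempty interior.

**Lemma 3.**

1. *$\mathbb E\,e^{\omega}\le11$.*
2. *For all $q$, $x$ and $j$, we have $|\log r_x|\le\sigma\omega$ and $|\log(\beta_j/\beta_j^*)|\le\sigma\omega$.*
3. *For all $q$ and $c$, we have $\lambda|c\cdot(q-q^*)|\le\|c\|\,\omega$ and $\max_x|c_x|\le W\|c\|$.*

*Proof.* (1) Let $a=1-1/M$. Convexity gives $V(q^*+a(q-q^*))\le aV(q)$. A change of variables then gives $\int e^{-aV}\le a^{-M}\int e^{-V}\le4\int e^{-V}$. Thus $\mathbb Ee^\omega\le4e<11$.

(2) We have $e^t-1-t\ge\min(t^2,|t|)/3$ for all real $t$. With $t=\log r_x$, (6) gives $\min(t^2,|t|)\le\sigma^2\omega$, and so $|t|\le\sigma\omega$. The bound on $\beta_j$ follows from its definition.

(3) If $V(q)>M$, then $q^*+\frac{M}{V(q)}(q-q^*)\in K_M$ by convexity. This gives the first bound. Each $\beta_j$ is nonincreasing in $q$, so $V(q^*+te_x)\le\lambda Wt$ for $t\ge0$. Taking $t=1/(\lambda W)$ gives the second bound. ∎

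Define the *variability* of agent $j$'s purchase by

$$\kappa_j=2\,\mathbb E\bigl[\|d_j-d_j^*\|\,e^{\omega/20}\bigr].$$

The next lemma is the central estimate. It bounds the variability of the whole market independently of the number of agents and of their beliefs.

**Lemma 4.** *We have $\kappa_j\le176\lambda\sigma$ for every $j$, and $\sum_{j\in\mathcal N}w_j\kappa_j\le88M^3$.*

*Proof.* On $K_M$ we have $\omega\le2$, so $\|e_x/q^*_x\|\le\lambda(e^{2\sigma}-1)\le4\lambda\sigma$. Hence $\|d_j^*\|\le4\lambda\sigma$ and $\|d_j\|\le4\lambda\sigma e^{\omega/2}$. The first claim follows from Lemma 3(1).

For the second claim, fix a nonzero $v\in K_M-q^*$ and put $a=1-1/(20M)$. Restrict all functions to a line $q_0+\tau v$ within the positive orthant, and let primes denote derivatives in $\tau$. At both ends of the line, $V\to\infty$ and $\psi_je^{-aV}\to0$.

Split the line into a part where the convex function $\psi_j$ is nonincreasing and a part where it is nondecreasing. Integrate by parts on each. The terms at the splitting point are nonpositive because $\psi_j\ge0$. Hence

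$$\int|\psi_j'|\,e^{-aV}d\tau\le a\int\psi_j|V'|\,e^{-aV}d\tau.$$

Sum over $j\in\mathcal J$. The right side becomes $a\int V|V'|e^{-aV}d\tau=2a\int_{V_{\min}}^\infty te^{-at}dt$, where $V_{\min}$ is the minimum of $V$ on the line. Integrating over all lines parallel to $v$ gives

$$\sum_j\int|v\cdot\nabla\psi_j|\,e^{-aV}dq\le2a\int_0^\infty te^{-at}\,|v|_2\operatorname{vol}_{M-1}(\operatorname{proj}K_t)\,dt,$$

where the projection is onto $v^\perp$.

The set $K_t$ contains a segment parallel to $v$ of length $|v|_2\min(1,t/M)$. The length of the chords parallel to $v$ is a concave function on $\operatorname{proj}K_t$. Comparing this function with a cone gives

$$|v|_2\min(1,t/M)\operatorname{vol}_{M-1}(\operatorname{proj}K_t)\le M\operatorname{vol}_M(K_t).$$

So the preceding sum is at most

$$2M\int_0^\infty a(t+M)e^{-at}\operatorname{vol}_M(K_t)\,dt=2M\int\Bigl(V+M+\frac1a\Bigr)e^{-aV}dq\le4M^2\int\omega e^{-aV}dq.$$

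Since $e^{\omega/20}e^{-V}$ is a constant multiple of $e^{-aV}$, we obtain

$$\sum_j\mathbb E\bigl[|v\cdot\nabla\psi_j|\,e^{\omega/20}\bigr]\le4M^2\,\mathbb E\bigl[\omega e^{\omega/20}\bigr]\le44M^2.\tag{7}$$

Finally, choose $v_1,\dots,v_M\in K_M-q^*$ with the largest absolute determinant. By Cramer's rule, every vector in $K_M-q^*$ is a combination of them with coefficients in $[-1,1]$. Thus $w_j\|d_j-d_j^*\|\le\sum_{k}|v_k\cdot\nabla\psi_j|$. Applying (7) to each $v_k$ finishes the proof. ∎

We now allow complex parameters in (3). Call $(\lambda',m,S)$ *admissible around* $\lambda$ if

$$|\lambda'/\lambda-1|<\eta,\qquad\lambda\sigma\,|m-w|_1<\tfrac1{100},\qquad\|S-W\mathbf 1\|<\tfrac1{100}.$$

Write $\mathbb E'f=\int fF\big/\int F$ for the average at such parameters.

**Lemma 5.** *On the admissible set, $s(p\mid\lambda',m,S)$ is well defined and holomorphic, and*

$$|\mathbb E'f|\le2\,\mathbb E\bigl[|f|e^{\omega/20}\bigr]\tag{8}$$

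*for scalar or vector functions $f$, in any norm. In particular, $\|s(p_j\mid\lambda',m,S)-d_j^*\|\le\kappa_j$. Moreover,*

$$\sum_{j\in\mathcal N}m_j\,s(p_j\mid\lambda',m,S)=S-\phi,\qquad\text{where }\ \phi_x=\frac{\alpha}{\lambda'}\,\mathbb E'\frac1{q_x}.\tag{9}$$

*Proof.* Up to a nonzero constant factor, $F=e^{-V-\zeta}$ with

$$\zeta=\lambda'\Bigl[(S-W\mathbf 1)\cdot(q-q^*)+\sum_{j\in\mathcal N}(m_j-w_j)\log\frac{\beta_j}{\beta_j^*}\Bigr]+\Bigl(\frac{\lambda'}\lambda-1\Bigr)\Bigl(V+\alpha\sum_x\log r_x\Bigr).$$

By Lemma 3 and $|\lambda'|\le2\lambda$, the first term has modulus at most $4\omega/100$. The second has modulus at most $\eta\alpha M\omega=\omega/100$. So $|\zeta|\le\omega/20$, and

$$|\mathbb Ee^{-\zeta}-1|\le\mathbb E\bigl[e^{\omega/20}-1\bigr]\le\frac{\mathbb Ee^\omega-1}{20}\le\frac12.$$

This proves (8). Holomorphy follows because the integrands are holomorphic in the parameters and uniformly dominated. Finally,

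$$\frac{\partial F}{\partial q_x}=\Bigl(\frac{\alpha}{q_x}-\lambda'S_x+\lambda'\sum_{j\in\mathcal N}m_jd_{jx}\Bigr)F$$

has integral zero, which is (9). ∎

### 6.3 Sharpness selection and bias removal

From now on, $\lambda$ denotes $\lambda(w)$, and the objects of Section 6.2 refer to this value unless stated otherwise.

**Lemma 6.** *On the complex ball $|m-w|_1<R$, the function $\lambda(m)$ is holomorphic and satisfies $|\lambda(m)/\lambda-1|<\eta$. Furthermore,*

$$\lambda\sigma\le\lambda_0,\qquad\frac1\lambda=O\!\left(\frac{M^{13}\ell^2}{P+\ell}\right).$$

*Proof.* First apply Section 6.2 with sharpness $\lambda_0$. Put $b_0=\alpha/\lambda_0$, $Q_0=\min_xP_x^{b_0}$ and $H=\sum_x1/P_x^{b_0}$. We have $\theta(m)=\sum_x\mathbb E'[1/r_x]/P_x^{b_0}$ and $e^{-\omega/2}\le1/r_x\le e^{\omega/2}$. Lemma 3(1) and Jensen's inequality give

$$\frac1{4Q_0}\le\frac H4\le\theta(w)\le11H\le\frac{11M}{Q_0}.\tag{10}$$

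For $|m-w|_1<1/(100\lambda_0)$, the triple $(\lambda_0,m,W\mathbf 1)$ is admissible around $\lambda_0$. There (8) gives $|\theta(m)|\le22H\le88\,\theta(w)$. By the Schwarz lemma on complex lines through $w$,

$$\Bigl|\frac{\theta(m)}{\theta(w)}-1\Bigr|\le89\cdot100\lambda_0R<\frac\eta2\qquad\text{for }|m-w|_1<R.$$

This proves the first assertion. The bound on $1/\lambda$ follows from (4), (10) and $Q_0\ge\max(P,b_0)\ge(P+\ell)/2$.

It remains to bound $\lambda\sigma$. By (10) and Lemma 1, $\lambda\le\lambda_0^2(P+Mb_0)/(2\alpha M)$. If $P\le Mb_0$, then $\lambda\le\lambda_0$, and we use $\sigma\le1/2$. Otherwise $\lambda\le\lambda_0^2P/(\alpha M)$. Since $Q\ge P$, we then have $(\lambda\sigma)^2=3M\lambda/Q\le\lambda_0^2$. ∎

Let $\mathcal B_k=\{m\in\mathbb C^N:|m-w|_1<R-kh\}$.

**Lemma 7.** *For $1\le k\le T+1$, the function $S_k$ is well defined and holomorphic on $\mathcal B_k$, and there*

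$$\|S_k-S_{k-1}\|\le\frac{2^{-k}}{200}.$$

*Consequently $\|S_k-W\mathbf 1\|<1/200$ on $\mathcal B_k$, and $(\lambda(m),m,S_k(m))$ is admissible.*

*Proof.* By Lemma 6, $(\lambda(m),m,S)$ is admissible whenever $m\in\mathcal B_0$ and $\|S-W\mathbf 1\|<1/100$. We record three estimates.

First, Lemmas 4 and 6 give, for $m\in\mathcal B_0$,

$$\sum_j|m_j|\kappa_j\le88M^3+176\lambda\sigma R\le90M^3\le\frac{h-1}{400}.\tag{11}$$

Second, let $S$ and $S'$ both be within $1/200$ of $W\mathbf 1$. Lemma 5 and Cauchy's estimate in the supply give

$$\|s(p_j\mid\lambda(m),m,S)-s(p_j\mid\lambda(m),m,S')\|\le200\kappa_j\|S-S'\|.\tag{12}$$

Third, let $g$ be holomorphic on $\mathcal B_k$ with $\|g\|\le\gamma$, and let $m\in\mathcal B_{k+1}$. The segment from $m$ to $m^{-j}$ has length at most 1 and stays at distance at least $h-1$ from the boundary of $\mathcal B_k$. Cauchy's estimate gives

$$\|g(m)-g(m^{-j})\|\le\frac{\gamma}{h-1}.\tag{13}$$

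For the base case, apply (13) to $g=G_j^0-d_j^*$ with $\gamma=\kappa_j$. Then (5) and (11) give $\|S_1-S_0\|\le1/400$ on $\mathcal B_1$.

Now suppose the claim holds up to $k\le T$. On $\mathcal B_k$, the function $g_j=G_j^k-G_j^{k-1}$ is holomorphic, and (12) gives $\|g_j\|\le2^{-k}\kappa_j$. By (5),

$$S_{k+1}(m)-S_k(m)=\sum_jm_j\bigl(g_j(m)-g_j(m^{-j})\bigr).$$

By (13) and (11), this has norm at most $2^{-k}/400$ on $\mathcal B_{k+1}$. ∎

### 6.4 Properties of ROWM

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $M,N\ge2$ and all positive wagers with maximum 1. ROWM is a deterministic wagering mechanism that is IR, SIC, EBB, anonymous and neutral. At every belief profile,*

$$L\le\frac{CM^{15}\ell^2}{P+\ell}.$$

*If $P>0$, each agent obtains at least a fraction $1-CM^8\ell/P$ of his PCM utility.*

*Proof.* **Incentives, budget balance and symmetry.** The mass vectors $w^{-i}$ and $w^{-ij}$ lie in $\mathcal B_{T+1}$. So the scoring rules are well defined by Lemma 7, and their parameters are real. Lemma 2 gives IR, SIC and EBB. The construction treats agents and outcomes symmetrically.

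**The wager constraint.** Apply (5) with $k=T$ at $m=w^{-i}$, and then apply (9). Since $G_j^T(w^{-ij})=s^{ij}(p_j)$, we get

$$\sum_{j\ne i}w_js^{ij}(p_j)=W\mathbf 1-(S_{T+1}-S_T)(w^{-i})-\phi^i.$$

Here $\phi^i$ is the vector in (9) at the parameters $(\lambda(w^{-i}),w^{-i},S_T(w^{-i}))$. These are real with positive sharpness, so $\phi^i\ge0$. By Lemmas 7 and 3(3), each coordinate of $S_{T+1}-S_T$ has modulus at most $W2^{-T}\le1/W$. Therefore

$$0\le z_i\le\frac2W\mathbf 1+\phi^i.\tag{14}$$

This holds at every report profile, so no agent ever loses more than his wager.

**The side-bet loss.** Define the linear function

$$\rho_i(y)=q^*\cdot y-\frac{p_i\cdot y}{\beta_i^*}.$$

For $y\ge0$ it satisfies $0\le\rho_i(y)\le q^*\cdot y$. Let $(y_i')$ attain the maximum in Definition 1. Then $q^*\cdot y_i'\ge p_i\cdot y_i'/\beta_i^*\ge q^*\cdot y_i-\rho_i(y_i)$. Summing over $i$ and using $\sum_iy_i=W\mathbf 1$ gives

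$$L\,|q^*|_1\le\sum_i\rho_i(y_i).\tag{15}$$

Also $|q^*|_1=1+Mb/W\ge1$. We bound the two parts of $y_i$ in (2) separately.

By (8) and Lemma 3, $\mathbb E'[1/r_x]\le22$. Hence $q^*\cdot\phi^i\le44\alpha M/\lambda$. By (14), the vectors $z_i$ contribute at most $2|q^*|_1/W+44\alpha M/\lambda$ to the right side of (15).

For the other part, let $x$ be the outcome that agent $i$ buys at prices $q$. Put $\gamma_i(q)=\log\bigl(\beta_i^*q_x^*/p_{ix}\bigr)\ge0$. Then

$$\rho_i(d_i)=\frac{1-e^{-\gamma_i}}{r_x}\le e^{\omega/2}\gamma_i,\qquad \nabla\psi_i\cdot(q-q^*)-\psi_i=\lambda w_i\Bigl(\gamma_i+\frac1{r_x}-1+\log r_x\Bigr)\ge\lambda w_i\gamma_i.$$

By convexity, $\nabla\psi_j\cdot(q-q^*)\ge0$ for the phantoms as well. So $\lambda\sum_iw_i\gamma_i\le\nabla V\cdot(q-q^*)$. Integration by parts gives

$$\mathbb E\bigl[e^\omega\,\nabla V\cdot(q-q^*)\bigr]=\frac{M}{1-1/M}\,\mathbb Ee^\omega\le22M.$$

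By (8), $\rho_i(s^{ij}(p_i))\le2\,\mathbb E[e^\omega\gamma_i]$ for every $j\neq i$. The scores in (2) therefore contribute at most $44M/\lambda$ to the right side of (15). Altogether,

$$L\le\frac{88\alpha M}{\lambda}+\frac2W.$$

The claimed bound follows from Lemma 6 and $P+\ell\le3W$.

**Individual utilities.** By (8) and Lemma 3,

$$p_i\cdot s^{ij}(p_i)=\mathbb E'\beta_i\ge\beta_i^*(1-\sigma\,\mathbb E'\omega)\ge\beta_i^*(1-22\sigma).$$

The weights $w_j/W'$ in (2) sum to at least $1-2/W$. By Lemma 1, $w_i\beta_i^*$ is at least $1-Mb/P$ times agent $i$'s PCM utility. So his relative shortfall is at most $22\sigma+2/W+Mb/P$.

Lemma 6 gives $\sigma=O(M^7\ell/P)$ and $Mb/P=O(M^{15}\ell^2/P^2)$. The shortfall is thus $O(M^8\ell/P)$ when $M^8\ell\le P$. Otherwise the claim is trivial. ∎

Combining Theorem 1 with Lemma 1 gives the following.

**Corollary 1.** *Fix $M$. The loss of ROWM is $O(\ell)$ at every profile. It is $O(\ell^2/(\delta W))$ at every profile in which all probabilities are at least $\delta$.*

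## 7 Extensions of ROWM

### 7.1 A lottery implementation

Apply the lottery construction of Chen, Liu and Wang (2018) to ROWM: in outcome $x$, give the whole pot to agent $i$ with probability $y_{ix}/W$. Expected payoffs are unchanged, so this randomized mechanism inherits all the guarantees of Theorem 1.

By IR, each agent wins with positive probability in some outcome. In that event, every other agent loses his whole wager. The lottery therefore also satisfies no arbitrage and Pareto optimality as those authors define them. It has all eight of their properties except possibly sybilproofness.

### 7.2 Fair division

Under the equivalence of Freeman et al. (2024), outcomes are goods, wagers are entitlements, and $y_{ix}/W$ is agent $i$'s share of good $x$. ROWM becomes a truthful mechanism for additive valuations that allocates everything and gives each agent at least his proportional share.

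Suppose there are $N$ equal entitlements and a fixed number of goods, and that the normalized values are bounded away from zero. Then no reallocation can save more than an $O(\log^2N/N^2)$ fraction of every good without harming someone.

## 8 Lower bounds

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $N$. Consider any IR, WIC and WEBB mechanism, possibly randomized, for $N$ unit wagers.*

1. *If $M\ge2$, some profile has $L\ge c/N$. This holds even if beliefs and reports are restricted to give every outcome probability at least $1/(2M)$.*
2. *If $M\ge3$ and beliefs are unrestricted, some profile has $L\ge c$.*

Both proofs use only expected payoffs, and neither assumes anonymity. In each we suppose that the statement fails along a sequence $N\to\infty$. All $o(1)$ terms are uniform over the agents.

### 8.1 Beliefs bounded away from zero

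*Proof of Theorem 2(1).* Split the outcomes into blocks of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, and use beliefs that are uniform within each block. Only an agent's average payoff on each block then matters, and side bets can equalize payoffs within a block. So it suffices to treat a binary event. The block probabilities below tend to $1/2$, so the restriction on beliefs holds for large $N$.

Identify a belief with its probability of outcome 1. Write $(a,b)$ for an agent's payoffs in outcomes 1 and 0. Suppose that $L=o(1/N)$ at every profile, and set

$$k=\lfloor N/2\rfloor,\qquad\Delta=\frac1{4N},\qquad p^+=\frac kN,\qquad p^-=p^+-\Delta.$$

The *base profile* has $k$ high agents with belief $p^+$ and $N-k$ low agents with belief $p^-$. At this profile, the sum of the agents' expected net payoffs is at most

$$\Delta\sum_{i\text{ high}}(a_i-b_i)\le N\Delta.\tag{16}$$

We show that incentive compatibility requires more.

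Suppose an agent receives $(a,b)$ by reporting $t$. IR gives $t(a-1)+(1-t)(b-1)\ge0$. If his true belief is $p$, this report therefore earns him an expected net payoff of at least

$$\frac{(a-1)(p-t)}{1-t}.\tag{17}$$

**A high agent reports $t=p^-+\Delta/4$.** Consider the profile in which this report is truthful, and let $(a,b)$ be his payoffs. Count any money kept by the principal as held by the low agents. This can only reduce the loss.

Let $A$ be the low agents' total payoff in outcome 1. By (1), $\min(b,A)=o(1)$. If $b=o(1)$, then IR gives $a\ge2-o(1)$.

Suppose instead that $A=o(1)$, and value all payoffs at the belief $p^-$. The pot is worth $N$. By IR, the low agents hold a value of at least $N-k$, and the deviator holds at least $p^-/t$. So the other high agents receive at most $(k-p^-/t)/p^-$ in outcome 1. It follows that

$$a\ge N-\frac{k-p^-/t}{p^-}-o(1)=\frac{p^-/t-1/4}{p^-}-o(1)=\frac32-o(1).$$

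By (17) and WIC, every high agent gains at least $(3/4-o(1))\Delta$ at the base profile.

**A low agent reports $t=p^+-\Delta/4$.** Again consider the profile in which this report is truthful. Let $B$ be the high agents' total payoff in outcome 0. By (1), $\min(a,B)=o(1)$.

If $B=o(1)$, then IR forces the high agents to receive at least $(k-B)/p^+=N-o(1)$ in outcome 1. So $a=o(1)$ in either case. By (17) and WIC, every low agent gains at least $(3/2-o(1))\Delta$ at the base profile.

These gains sum to at least $(9/8-o(1))N\Delta$, contradicting (16). ∎

### 8.2 Unrestricted beliefs

Two outcomes with probability of order $1/N$ behave like two items sold to bidders with budgets. A bidder can then overbid on one item to exhaust a rival's budget. Related impossibilities for auctions with budgets are due to Fiat et al. (2011) and Dütting, Henzinger and Starnberger (2015).

*Proof of Theorem 2(2).* Suppose that $L=o(1)$ at every profile. Use three outcomes $A$, $B$ and $0$, and give all others probability zero.

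A *type* $v=(v_A,v_B)$ is the belief proportional to $(v_A/N,\,v_B/N,\,1)$. Write agent $i$'s payoffs as $(Nf_{iA},\,Nf_{iB},\,1-c_i)$, and let $|f_i|=f_{iA}+f_{iB}$. Up to a positive affine transformation, his utility is $v\cdot f_i-c_i$. Thus he receives shares $f_i$ of two goods in unit supply and pays $c_i\le1$. IR implies $c_i\le v\cdot f_i$, and WEBB implies $\sum_ic_i\ge0$.

We use a fixed finite set of types, and the following consequence of small loss.

> $(*)$ If $c_i\le0.995$, then the total share of a good that is unallocated, or held by agents who value it strictly less than $i$ does, is $o(1)$.

Otherwise, transfer a small constant share of that good to $i$. Charge him its value and compensate its holders at their values. This frees a constant amount in outcome 0. Then scale all shares by $1-1/N$, compensating the holders at a total cost of $O(1/N)$. This frees at least one unit in each of $A$ and $B$. Payoffs in the remaining outcomes can be set to zero. So $L$ would be bounded below by a positive constant.

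All agents except two will be *outsiders*, of type $(0.4,0.4)$. Define the types

$$Z=(2000,1),\qquad X=(0,0.57),\qquad Y=(0.55,0.55).$$

When only one agent is not an outsider, the outsiders' utilities are nonnegative and sum to at most $1.8$. By averaging over ordered pairs, we can choose agents 1 and 2 with two properties. Agent 1, as an outsider, has utility $O(1/N)$ when agent 2 has type $Y$. Agent 2, as an outsider, has utility $O(1/N)$ when agent 1 has type $Z$. WIC for the outsider type then gives, whatever the agent in question reports,

$$c_1\ge0.4|f_1|-o(1)\ \text{ against }Y,\qquad c_2\ge-o(1)\ \text{ against }Z.\tag{18}$$

**Agent 2 gains almost nothing at $(Z,X)$.** Against $X$, let agent 1 have type $(0.41,0.58)$. He pays at most $0.99$, so by $(*)$ he receives all but $o(1)$ of both goods. Type $Z$ can imitate him, and must therefore pay at most $0.99+o(1)$. By $(*)$ again, $|f_2|=o(1)$ at $(Z,X)$. By (18), agent 2's utility there is $o(1)$.

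**Agent 1 cannot get everything at $(Z,Y)$.** Against $Y$, let agent 1 have type $(0.54,0.54)$. If $c_2\le0.99$, then $|f_1|=o(1)$ by $(*)$. Otherwise IR gives $|f_2|\ge1.8$, so $|f_1|\le0.2$. By (18), this type's utility is at most $0.028+o(1)$.

This type could report $Z$ and pay at most 1. Hence $0.54|f_1|-1\le0.028+o(1)$ at $(Z,Y)$. For large $N$, this gives $|f_1|\le1.91$.

**Agent 1 gets almost all of $A$ at $(Z,Y)$.** Against $Y$, type $(0.6,0)$ pays at most $0.6$. By $(*)$, he receives all but $o(1)$ of $A$. Type $Z$ can imitate him. With (18), this gives $2000(1-f_{1A})\le1.6+o(1)$ at $(Z,Y)$. So $f_{1A}\ge0.999$ for large $N$.

At $(Z,Y)$ we therefore have $f_{1B}\le0.911$ and $f_{2A}\le0.001$. By IR, agent 2 pays at most $0.55\cdot1.001$. So $(*)$ gives $f_{2B}\ge0.089-o(1)$. By reporting $Y$ against $Z$, type $X$ obtains utility at least

$$0.57f_{2B}-0.55(f_{2A}+f_{2B})\ge0.02\cdot0.089-0.00055-o(1).$$

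This exceeds $0.001$ for large $N$. His truthful utility is $o(1)$, contradicting WIC. ∎

## 9 Conclusion

For risk-neutral agents, a fixed number of outcomes and $N$ equal wagers, we have determined the efficiency cost of truthful wagering up to logarithmic factors in two settings. It is about $1/N$ of one wager when beliefs are bounded away from zero. It is about one wager when beliefs over three or more outcomes are unrestricted. A single mechanism attains both bounds, and its guarantee extends to arbitrary wagers.

Several questions remain. For binary events with unrestricted beliefs, our worst-case bounds are $\Omega(1/N)$ and $O(\log N)$, and they do not match. We do not know whether the logarithmic factors are necessary, or what the right dependence on $M$ is. Finally, direct evaluation of (5) takes $N^{O(\ell)}$ integrals, and a polynomial-time mechanism with the same guarantee would be desirable.
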